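# The exact Wasserstein convergence rate of denoising diffusion models under the manifold hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bortoli (2022) bounded the Wasserstein error of a denoising diffusion model for an arbitrary compactly supported target. That bound involves a score error $\mathtt M$, a stepsize parameter $\delta$, a horizon $T$ and a truncation time $\varepsilon$, and it grows exponentially in $1/\varepsilon$. For the same sampler and the same assumptions on the target and the score, we prove a bound of order
$$\mathtt M\log(1/\varepsilon)+\delta+e^{-2T/\bar\beta}+\varepsilon^{1/2},$$
where $\bar\beta$ bounds the noise schedule. We show that this is the exact worst-case order, including the logarithm. The discretization term is linear in the intrinsic dimension and has no logarithmic factor. When the score error is measured by the noise-prediction error along the sampler, the ambient dimension enters only through the truncation term.

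## 1 Introduction

A diffusion model generates data by simulating the time reversal of a noising process with a learned score (Ho et al., 2020). If the data lie on a lower-dimensional set, the score diverges as the noise level $\sigma_t$ tends to zero, and the estimation error can be expected to diverge too. De Bortoli (2022, Theorem 1) therefore allowed errors of size $\mathtt M/\sigma_t^2$ and proved
$$\mathbf W_1(\mathcal L(Y_K),\pi)\le \mathtt D_0\big(e^{\kappa/\varepsilon}(\mathtt M+\delta^{1/2})/\varepsilon^2+e^{\kappa/\varepsilon}e^{-T/\bar\beta}+\varepsilon^{1/2}\big).\tag{1}$$
Here $\pi$ is the target and $Y_K$ is the output of the sampler.

Later analyses removed the exponential factor by passing through total variation or relative entropy. Under the same hypothesis on the score, they pay about $\mathtt M/\sqrt\varepsilon$, so the best accuracy they certify is about $\sqrt{\mathtt M}$. Direct coupling arguments for general compact supports still carry the exponential factor.

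In this work we determine the worst-case order of the left-hand side of (1) in all four parameters. The proof follows the posterior law of the clean sample along the trajectory of the sampler itself. It needs no regularity of the target and no Lipschitz bound or clipping of the estimator.

Section 2 fixes the notation. Section 3 states the results and compares them with the literature. Section 4 proves the upper bound, and Section 5 lists open questions. Technical lemmas and the lower bounds are in the appendix.

## 2 Diffusion models and their discretization

The forward process is $\mathrm d\mathbf X_t=-\beta_t\mathbf X_t\,\mathrm dt+\sqrt{2\beta_t}\,\mathrm d\mathbf B_t$ in $\mathbb R^d$, with $\mathbf X_0\sim\pi$. Its density $p_t$ is that of $m_t\mathbf X_0+\sigma_tZ$, where $Z$ is standard Gaussian, $m_t=\exp[-\int_0^t\beta_u\,\mathrm du]$ and $\sigma_t^2=1-m_t^2$.

Fix a grid $0=t_0<\dots<t_K=T-\varepsilon$ and set
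$$\gamma_j=t_{j+1}-t_j,\qquad h_j=\int_{T-t_{j+1}}^{T-t_j}\beta_u\,\mathrm du,\qquad \bar m_j=m_{T-t_j},\qquad\bar\sigma_j=\sigma_{T-t_j}.$$
Given a score estimator $\boldsymbol s$, the exponential integrator is
$$Y_{j+1}=Y_j+(e^{h_j}-1)\big(Y_j+2\boldsymbol s(T-t_j,Y_j)\big)+(e^{2h_j}-1)^{1/2}Z_j,\tag{2}$$
where $Y_0,Z_0,Z_1,\dots$ are independent standard Gaussian vectors.

The letters $c,C$ and the constants implicit in $\lesssim$ and $\asymp$ are numerical. We write $\mu\varphi=\int\varphi\,\mathrm d\mu$.

## 3 Main results

We use the four assumptions of De Bortoli (2022).

**A1.** $\pi$ is supported on a compact set $\mathcal M$ containing $0$.

Set $R=1+\operatorname{diam}(\mathcal M)$. Fix $k\in[1,d]$ such that, for every $\varrho\in(0,1]$, at most $(3/\varrho)^k$ balls of radius $\varrho R$ centered in $\mathcal M$ cover $\mathcal M$. This is no restriction, since $k=d$ always works. For a subset of a $p$-dimensional subspace, $k=p$ works.

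**A2.** $\beta$ is continuous and non-decreasing, with values in $[1/\bar\beta,\bar\beta]$.

**A3.** $\boldsymbol s$ is continuous and $|\boldsymbol s(t,x)-\nabla\log p_t(x)|\le\mathtt M(1+|x|)/\sigma_t^2$ for all $t,x$.

**A4.** $\gamma_j\sup_{u\in[T-t_{j+1},T-t_j]}\beta_u/\sigma_u^2\le\delta$ for all $j<K$.

Our main bound does not need A3. It depends on the estimator only through
$$\mathsf E^2=\sum_{j<K}h_j\min(1,R\bar m_j)\,\bar\sigma_j^2\;\mathbb E\big|\boldsymbol s(T-t_j,Y_j)-\nabla\log p_{T-t_j}(Y_j)\big|^2 .$$
Because of the weight $\bar\sigma_j^2$, this is an error in predicting the noise.

### 3.1 Convergence bounds

**Theorem 1.** *Assume A1, A2, A4, $T\ge2\bar\beta(1+\log R)$ and $\varepsilon\le1/(4\bar\beta)$. Let $n=1+\log(R^2/\sigma_\varepsilon^2)$. There are numerical constants $c,C>0$ such that, if $\delta kn^2\le c$, then*
$$\mathbf W_1(\mathcal L(Y_K),\pi)\le C\Big(R\sqrt{kn}\,\mathsf E+Rk\delta+R^3m_T^2+(R+\sqrt d)\,\sigma_\varepsilon\Big).\tag{3}$$
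*If A3 also holds with $\mathtt M\le1/32$, then $\mathsf E\lesssim(R+\sqrt d)\sqrt n\,\mathtt M$, and so*
$$\mathbf W_1(\mathcal L(Y_K),\pi)\lesssim R(R+\sqrt d)\sqrt k\;\mathtt Mn+Rk\delta+R^3e^{-2T/\bar\beta}+(R+\sqrt d)(\bar\beta\varepsilon)^{1/2}.\tag{4}$$

Since $\sigma_\varepsilon^{-2}\le1+\bar\beta/(2\varepsilon)$, the quantity $n$ grows like $\log(1/\varepsilon)$. Compared with (1), no negative power of $\varepsilon$ remains, and the orders in $\delta$ and in $e^{-T/\bar\beta}$ are doubled.

The smallness conditions on $\delta$ and $\varepsilon$ lose nothing relative to (1). The constant there is $\mathtt D_0\asymp(1+\bar\beta)^7(d+R^4)(1+\log R)$. If either condition fails, the right-hand side of (1) is at least of the trivial order $R+\sqrt d$.

*Proof sketch.* Let $\mu_j$ be the posterior law of the clean sample, evaluated at the iterate $Y_j$. Along the exact backward process it would be a martingale. We show that along (2) it stays concentrated and has a small drift. A sample from $\mu_K$ is then close to $\pi$ in law, and it is also close to $Y_K$. This argument works until the accumulated score error exceeds the width of the posterior. From then on, an energy inequality shows that the sampler moves little. Section 4 gives the full proof. ∎

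**Corollary 2.** *Assume A1 and $\beta\equiv1$. Let $\eta\in(0,1/2)$ and $n_\eta=\log(2dR/\eta)$. There is a grid with $K\lesssim kn_\eta(\eta^{-1}+n_\eta^2)$ steps on which $\mathsf E\le\eta/\sqrt{kn_\eta}$ implies $\mathbf W_1(\mathcal L(Y_K),\pi)\lesssim\eta R$.*

*Proof.* Take $\varepsilon=\eta^2/d$, $T=2+2\log(R/\eta)$ and $\delta=\min(\eta,c/n^2)/k$, with equality in A4 except at the last step. Then $K\lesssim(T+n)/\delta$. ∎

The next result shows that no term in (4) can be improved. Let $d=1$ and $\beta\equiv1$. Let $\mathcal W$ be the supremum of $\mathbf W_1(\mathcal L(Y_K),\pi)$ over targets supported on $[-1,1]$, estimators satisfying A3 and grids satisfying A4.

**Theorem 3.** *If $\varepsilon$, $1/T$, $\delta\log^2(1/\varepsilon)$ and $\mathtt M\log(1/\varepsilon)$ are below a small numerical constant, then*
$$\mathcal W\asymp\mathtt M\log(1/\varepsilon)+\delta+e^{-2T}+\varepsilon^{1/2}.$$

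The upper bound is (4). The lower bound is proved in Appendix D.

### 3.2 Empirical measure targets

Suppose that the model is trained on the empirical measure $\pi^N$ of a sample from $\pi$. This measure is supported on $\mathcal M$, so Theorem 1 applies to it with the same $R$ and $k$. By the triangle inequality, (3) and (4) then bound the distance to $\pi$ after adding $\mathbf W_1(\pi^N,\pi)$. The constants depend neither on $N$ nor on the spacing of the data points.

### 3.3 Related works

Chen et al. (2023) and Lee et al. (2023) obtained polynomial guarantees for bounded supports. Benton et al. (2024) reached linear dependence on $d$ in relative entropy. Potaptchik et al. (2025) and Huang et al. (2024) replaced $d$ by an intrinsic dimension. In total variation, Li and Yan (2024) and Liang et al. (2025) proved the rate $k/K$ up to logarithms, and Cai et al. (2026) extended low-dimensional adaptation to a broad class of coefficients. Other algorithms have cost polylogarithmic in the accuracy (Chen et al., 2026).

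These results charge the score error through a time average of $\mathbb E|\boldsymbol s-\nabla\log p_t|^2$. Under A3 this yields a term of order at least $\mathtt M/\sqrt\varepsilon$, up to logarithms. They have the advantage of measuring the error under $p_t$, whereas $\mathsf E$ is measured along the sampler. A small error under $p_t$ does not by itself guarantee Wasserstein convergence (Zhou, 2026).

Among direct Wasserstein analyses, the $\mathbf W_2$ bounds of Beyler and Bach (2025) and Hiro (2026) cover bounded supports and keep a factor exponential in $1/\varepsilon$. Inside that factor, Hiro already has a first-order intrinsic-dimensional term and an initialization term of order $e^{-2T}$. Koike (2026) and Vardanyan and Dalalyan (2026) avoid the exponential under pointwise conditions on the score or the posterior covariance. The latter obtain logarithmic accumulation of errors like those in A3, for deterministic samplers.

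The closest precedent for our score term is the argument of Oko et al. (2023), who change the score on one dyadic time interval at a time. It gives nearly linear $\mathbf W_1$ stability for suitably bounded estimators, and was developed on manifolds by Azangulov et al. (2024) and Fu et al. (2026). We borrow this idea in Section 4.2. The additional work here is to obtain the exact logarithm, jointly with a first-order discretization bound, for the unmodified scheme (2), and also when $\mathtt M\gg\sqrt\varepsilon$.

Three other ideas come from earlier work. The posterior martingale is that of stochastic localization (Eldan, 2013; Benton et al., 2024). Summing one-step weak errors goes back to Talay and Tubaro (1990). Controlling likelihood ratios on a net is classical in posterior contraction (Ghosal et al., 2000).

## 4 Proof of Theorem 1

**Rescaling.** We may assume $\mathsf E<\infty$. Replace $\pi$ and $\mathcal M$ by their images under $x\mapsto x/R$, so that $\operatorname{diam}\mathcal M\le1$. Put
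$$V_j=\frac{Y_j}{R\bar m_j},\qquad\tau_j=\frac{\bar\sigma_j^2}{R^2\bar m_j^2},\qquad\theta_j=1-\frac{\tau_{j+1}}{\tau_j}=\frac{1-e^{-2h_j}}{\bar\sigma_j^2}\le2\delta .$$
The hypotheses give $\tau_K\le1<\tau_0$. We often use $\sum_{j:\tau_j\le1}\theta_j\le n$. We also use that, for fixed $a>0$, the sums $\sum_{i<j}\theta_i(\tau_j/\tau_i)^a$ and $\sum_{i\ge j}\theta_i(\tau_i/\tau_j)^a$ are bounded.

For $y\in\mathbb R^d$ define
$$\ell_j(y)=-\frac{|y-V_j|^2}{2\tau_j}-\log\int e^{-|x-V_j|^2/2\tau_j}\,\mathrm d\pi(x).$$
The posterior is $\mu_j=e^{\ell_j}\pi$, with mean $D_j$ and covariance $\Sigma_j$. Let
$$e_j=\frac{\bar\sigma_j^2}{R\bar m_j}\big(\boldsymbol s(T-t_j,Y_j)-\nabla\log p_{T-t_j}(Y_j)\big).$$
By Tweedie's formula, (2) becomes
$$V_{j+1}=V_j+\alpha_j(D_j+e_j-V_j)+\sqrt{v_j\theta_j\tau_j}\,Z_j,\tag{5}$$
with $\alpha_j=\theta_j(1+\tanh(h_j/2))$ and $v_j=1$.

We only use $\theta_j\le\alpha_j\le\theta_j+\theta_j^2$ and $1-\theta_j\le v_j\le1$. The theorem therefore also covers the two samplers of Ho et al. (2020), for which $\alpha_j=\theta_j$ and $v_j\in\{e^{-2h_j},1-\theta_j\}$.

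From now on, $e_j$ may be any measurable function of $(V_0,\dots,V_j)$. Let $\mathbb E_j$ denote expectation given $\mathcal F_j=\sigma(V_0,Z_0,\dots,Z_{j-1})$, and set
$$S_j=\sum_{i\le j}\theta_i\min(1,\tau_i^{-3/2})|e_i|^2,\qquad S=S_{K-1},\qquad\mathcal E^2=\mathbb ES .$$
Since $(R\bar m_j)^{-2}=R^{-2}+\tau_j\le2\max(1,\tau_j)$, we have $\mathcal E\lesssim\mathsf E$. Our goal is
$$\mathbf W_1(\mathcal L(V_K),\pi)\lesssim\sqrt{kn}\,\mathcal E+k\delta+1/\tau_0+\sqrt{d\tau_K}.\tag{6}$$

**Decomposition of the iterate.** Write $V_j=A_j+U_j+N_j$, where $A_0=U_0=0$, $N_0=V_0$ and
$$\begin{aligned}A_{j+1}&=(1-\alpha_j)A_j+\alpha_jD_j,\\ U_{j+1}&=(1-\alpha_j)U_j+\alpha_je_j,\\ N_{j+1}&=(1-\alpha_j)N_j+\sqrt{v_j\theta_j\tau_j}\,Z_j.\end{aligned}\tag{7}$$
Then $A_j\in\operatorname{conv}\mathcal M$. By induction, $N_j$ is a centered isotropic Gaussian vector of variance at most $2\tau_j$. Since $\prod_{i\le l<j}(1-\alpha_l)\le\tau_j/\tau_i$, the Cauchy–Schwarz inequality gives
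$$|U_j|\lesssim\max(1,\tau_j^{3/4})\sqrt{S_{j-1}}.\tag{8}$$
Hence $\mathbb E|V_K|\lesssim1+\mathcal E+\sqrt{d\tau_K}$, which proves (6) if $\tau_K\ge1/k$. We assume $\tau_K<1/k$ and let $j_0$ be the first index with $\tau_{j_0}\le1/k$.

**Scales.** Define
$$H_j=\begin{cases}k(k\tau_j)^{-1/4},&j<j_0,\\ k\big(1+\log\frac1{k\tau_j}\big),&j\ge j_0,\end{cases}\qquad r_j=\begin{cases}1,&j<j_0,\\ \sqrt{\tau_jH_j},&j\ge j_0.\end{cases}$$
The sequence $r_j$ will bound the width of the posterior. It is non-increasing, and
$$H_j\le kn,\qquad\min(1,k\tau_j)\le r_j^2=\min(1,\tau_jH_j).$$

A *block* is an integer interval $I=[i,i']$ with $\tau_i\le3\tau_{i'}$. On a block, $\tau$, $H$ and $r$ vary by bounded factors. We write $\tau_I,H_I,r_I$ for their values at $i$.

The noise is measured by the seminorm
$$[z]_j=\sup_{x,x'\in\mathcal M}\frac{\langle z,x-x'\rangle}{|x-x'|+r_j}.$$

We call the errors *admissible* if, along every path, $e_j\ne0$ implies $S_j\le r_j^2$. Sections 4.1–4.3 assume admissibility, and Section 4.4 removes it. By considering the last nonzero error before $j$, we see that admissible errors satisfy $S\le1$ and
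$$|U_j|\lesssim r_j,\qquad\sum_{j_0\le i<j}\theta_i|e_i|^2/\tau_i\le H_j\qquad(j\ge j_0).\tag{9}$$

### 4.1 Control of the discretization error

Let
$$\omega_j(x)=\big(|x-D_j|^2+|\langle x-D_j,V_j-D_j\rangle|\big)/\tau_j,\qquad L_j^*=\sup_{\mathcal M}\omega_j .$$
We say that state $j$ is *$L$-regular* if
$$\int_{\{\omega_j>L\}}e^{\omega_j/L}\,\mathrm d\mu_j\le\frac1{1+L}.$$
This implies $\mu_j\omega_j\le2L$.

In the next lemma, proved in Appendix B, we omit the index $j$. Primes denote the result of one step of (5) with $e_j=0$. The function $\varphi$ may be vector-valued and may depend on $\mathcal F_j$.

**Lemma 4.** *Suppose that the state is $L$-regular and $\theta(1+L)\le c_0$, where $c_0$ is a small numerical constant. Let $\Xi=L+\|\Sigma\|_F^2/\tau^2$.*

*(a) If $|\varphi-\mu\varphi|\le a(1+\omega/L)$ on $\mathcal M$, then $|\mathbb E_j\mu'\varphi-\mu\varphi|\lesssim a\theta^2\Xi$. For $1$-Lipschitz $\varphi$ one can take $a\asymp\min(1,\sqrt{\tau L})$.*

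*(b) $\theta^2\Xi\lesssim\theta^2L+(\theta/\tau)\,\mathbb E_j|D'-D|^2$, and $\mathbb E_j\operatorname{tr}\Sigma'\ge0.9\operatorname{tr}\Sigma-C\tau$.*

*(c) For any state, regular or not, $|\varphi-\mu\varphi|\le a$ on $\mathcal M$ implies $|\mathbb E_j\mu'\varphi-\mu\varphi|\lesssim a\theta^2(L^*+L^{*2})$.*

For $j\ge j_0$, set $Q_j(y)=\sum_{j_0\le i<j}\theta_i|y-D_i|^2/\tau_i$. The next result, proved in Appendix C, shows that the sampler mostly visits regular states.

**Proposition 5.** *For admissible errors, there are events $\mathcal G_j\in\mathcal F_j$ with the following properties.*

*(a) On $\mathcal G_j$, state $j$ is $CH_j$-regular.*

*(b) If $j<j_0$, then $\mathbb E[L_j^*+L_j^{*2};\mathcal G_j^c]\lesssim H_j$.*

*(c) Let $I\subset[j_0,K]$ be a block and $\mathcal G_I=\bigcap_{j\in I}\mathcal G_j$. Then $\mathbb P(\mathcal G_I^c)\lesssim\tau_I^{40}$, and $\mathbb E[(1+L^*_j)^3;\mathcal G_I^c]\lesssim\tau_I^{17}$ for $j\in I$.*

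*(d) If $j\ge j_0$, then on $\mathcal G_j$ we have $[N_j]_j\lesssim r_j$ and $\mathrm{KL}(\mu_j|\pi)+\mu_jQ_j\lesssim H_j$.*

Unrolling (7) and using Cauchy–Schwarz gives, for $x\in\mathcal M$ and $j\ge j_0$,
$$\frac{|x-A_j|^2}{\tau_j}\lesssim k\sqrt{\frac{\tau_j}{\tau_{j_0}}}+\sum_{j_0\le i<j}\theta_i\sqrt{\frac{\tau_j}{\tau_i}}\,\frac{|x-D_i|^2}{\tau_i}\le k+Q_j(x).\tag{10}$$
So if $j_0\le i\le j$ lie in one block, then
$$\mu_j|x-A_i|^2\lesssim r_j^2\ \text{ on }\mathcal G_j,\qquad\mathbf W_1(\mu_i,\mu_j)\lesssim r_j\ \text{ on }\mathcal G_i\cap\mathcal G_j.\tag{11}$$
On a block starting before $j_0$ we have $r_I\asymp1$, and both bounds hold surely.

We write $\Xi_j$ for the quantity in Lemma 4 with $L=CH_j$.

**Proposition 6.** *Let $I=[i,i']$ be a block. Assume that the errors are admissible and vanish for $i\le j<i'$. Then, for $1$-Lipschitz $\varphi$,*
$$\mathcal X:=\sum_{i\le j<i'}\theta_j^2\,\mathbb E[\Xi_j;\mathcal G_j]\lesssim\delta H_I,\qquad\sum_{i\le j<i'}\mathbb E|\mathbb E_j\mu_{j+1}\varphi-\mu_j\varphi|\lesssim\delta r_IH_I .$$

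*Proof.* Apply Lemma 4(a) on $\mathcal G_j$ and Lemma 4(c) on its complement. By Proposition 5, the second sum is $\lesssim r_I(\mathcal X+\delta H_I)$. It remains to bound $\mathcal X$.

Let $\mathcal V=\sum_j\mathbb E|D_{j+1}-D_j|^2$. Lemma 4(b) gives $\mathcal X\lesssim\delta H_I+\delta\mathcal V/\tau_I$. On the other hand,
$$\mathcal V=\mathbb E|D_{i'}-D_i|^2-2\sum_j\mathbb E\langle D_j-D_i,\mathbb E_jD_{j+1}-D_j\rangle .$$
Use (11) and the bound just obtained, with $\varphi(x)=x$. If $i\ge j_0$, the event $\mathcal G_I^c$ contributes $O(\tau_I^{17})$. We get $\mathcal V\lesssim r_I^2(1+\mathcal X+\delta H_I)$, and hence
$$\mathcal X\lesssim\delta H_I(1+\mathcal X+\delta H_I).$$
Since $\mathcal X$ is finite and $\delta H_I\le c$, the claim follows. ∎

### 4.2 Control of the law of a posterior sample

Let $X$ have conditional law $\mu_K$ given $\mathcal F_K$.

**Proposition 7.** *For admissible errors, $\mathbf W_1(\mathcal L(X),\pi)\lesssim1/\tau_0+k\delta+\sqrt{kn}\,\mathcal E$.*

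We use two comparison inequalities. Let $\mathbb P,\mathbb P'$ have densities $p,p'$, and let $\mathfrak h^2=\int(\sqrt p-\sqrt{p'})^2\le\min(2,\mathrm{KL}(\mathbb P|\mathbb P'))$. Then
$$|\mathbb EF-\mathbb E'F|\le\mathfrak h\big(\|F\|_{L^2(\mathbb P)}+\|F\|_{L^2(\mathbb P')}\big),\tag{12}$$
$$|\mathbb EF-\mathbb E'F|\le2\mathfrak h\|F\|_{L^2(\mathbb P)}+\mathfrak h^2\|F\|_\infty.\tag{13}$$
Both follow from Cauchy–Schwarz. For (13), write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

*Proof of Proposition 7.* Fix a $1$-Lipschitz function $f$.

*Initialization.* Let $u(y)$ be the value of $\mu_0f$ when $V_0=y$. At $y=0$ the posterior is a tilt of $\pi$ by $e^{-|x|^2/2\tau_0}$, so $|u(0)-\pi f|\lesssim1/\tau_0$. Moreover,
$$|\Delta u|=\tau_0^{-2}\big|\mu_0[(f-\mu_0f)|x-D_0|^2]\big|\le\tau_0^{-2}.$$
As $V_0$ has variance at most $2\tau_0$, the heat equation gives $|\mathbb E\mu_0f-\pi f|\lesssim1/\tau_0$.

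*Steps with $\tau_j>1$.* As a function of $V_{j+1}$, the quantity $\mu_{j+1}f$ has gradient $\operatorname{Cov}_{\mu_{j+1}}(f,x)/\tau_{j+1}$, whose norm is at most $1/\tau_{j+1}$. Lemma 4 and Proposition 5 then give
$$|\mathbb E\mu_{j+1}f-\mathbb E\mu_jf|\lesssim\theta_j^2(H_j+\tau_j^{-2})+\theta_j\mathbb E|e_j|/\tau_j .$$
These terms sum to $O(k\delta+\mathcal E)$.

*One block.* Split the remaining indices at $i_1<\dots<i_{B+1}=K$. Choose the ratios $\tau_{i_b}/\tau_{i_{b+1}}$ in $[2,3]$, except that the last may be smaller. Then $B\lesssim n$. We index $\tau,H,r$ by the block number $b$ and set
$$\Delta_b=\mu_{i_{b+1}}f-\mu_{i_b}f,\qquad\rho_b=\mathbb E_{i_b}\Delta_b,\qquad\mathcal E_b^2=\sum_{i_b\le j<i_{b+1}}\theta_j\mathbb E|e_j|^2 .$$

Compare the path up to $i_{b+1}$ with the path whose errors are switched off from $i_b$ on. The latter errors are also admissible. The chain rule for relative entropy gives $\mathfrak h_b\lesssim\min(1,\mathcal E_b/\sqrt{\tau_b})$.

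Let $\hat\Delta_b$ be $\Delta_b$ truncated to $[-Cr_b,Cr_b]$. By (11), the $L^2$ norm of $\Delta_b-\hat\Delta_b$ is $O(\tau_b^{20})$ under both laws. Apply (13) to $\operatorname{sign}(\rho_b)\hat\Delta_b$, apply (12) to the remainder, and apply Proposition 6 to the comparison path. This yields
$$\mathbb E|\rho_b|\lesssim\delta r_bH_b+\mathfrak h_b\|\Delta_b\|_2+\mathfrak h_b^2r_b+\mathfrak h_b\tau_b^{20}.\tag{14}$$

*A square-function bound.* The estimate $\|\Delta_b\|_2\lesssim r_b$ would lose a factor $\sqrt n$. We improve it to
$$\sum_{b:\,\tau_b\ge\mathcal E^2}\|\Delta_b\|_2^2/\tau_b\lesssim kn.\tag{15}$$
First, that estimate and (14) give $\mathbb E|\rho_b|\lesssim r_b(\delta H_b+\mathfrak h_b)$. Next,
$$\|\rho_b\|_2^2=\mathbb E[\rho_b\Delta_b]\lesssim r_b\mathbb E|\rho_b|+\tau_b^{20}\|\rho_b\|_2,$$
so $\|\rho_b\|_2\lesssim r_b(\delta H_b+\mathfrak h_b)^{1/2}+\tau_b^{20}$. Summing geometric series,
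$$\frac1{\tau_b}\Big(\sum_{b'\ge b}\|\rho_{b'}\|_2\Big)^2\lesssim kn\big(\delta kn+\mathcal E/\sqrt{\tau_b}\big)+\tau_b.\tag{16}$$

We have $\mathbb E_{i_b}f(X)=\mu_{i_b}f+\mathbb E_{i_b}\sum_{b'\ge b}\rho_{b'}$. This conditional expectation predicts $f(X)$ in $L^2$ at least as well as $f(A_{i_b})$ does. Therefore, for $b\le B+1$,
$$\|f(X)-\mu_{i_b}f\|_2\le\|X-A_{i_b}\|_2+\sum_{b'\ge b}\|\rho_{b'}\|_2 .$$
Use $|X-A_{i_b}|\le1$ before $j_0$, and (10) afterwards. By Proposition 5(c,d) and the sure bound $Q_K\lesssim1/\tau_K$ on $\mathcal M$,
$$\sum_{b\le B+1}\|X-A_{i_b}\|_2^2/\tau_{i_b}\lesssim k+\mathbb E\mu_KQ_K\lesssim kn .$$
The right-hand side of (16), summed over $\tau_b\ge\mathcal E^2$, is $\lesssim kn(\delta kn^2+1)$. The triangle inequality now gives (15).

*Summation of (14).* The sum $\sum_br_bH_b$ is dominated by the blocks with $\tau_b\asymp1/k$, and is $O(k)$.

On the blocks with $\tau_b\ge\mathcal E^2$, Cauchy–Schwarz and (15) give $\sum\mathfrak h_b\|\Delta_b\|_2\lesssim\sqrt{kn}\,\mathcal E$. On the same blocks,
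$$\sum\mathfrak h_b^2r_b\lesssim\mathcal E^2\sqrt{kn}\sum\tau_b^{-1/2}\lesssim\sqrt{kn}\,\mathcal E.$$
On the other blocks, both terms are $\lesssim r_b\le\sqrt{kn\tau_b}$, which also sums to $O(\sqrt{kn}\,\mathcal E)$. Finally, $\sum\mathfrak h_b\tau_b^{20}\lesssim\mathcal E$. Kantorovich duality completes the proof. ∎

### 4.3 Control of $\mathbb E|X-V_K|$

**Proposition 8.** *For admissible errors, $\mathbb E|X-V_K|\lesssim\sqrt{d\tau_K}+\sqrt{kn}\,\mathcal E$.*

*Proof.* Suppose first that the errors vanish from $j_0$ on. Let
$$\Psi_j=\mu_j|x-V_j|^2=\operatorname{tr}\Sigma_j+|V_j-D_j|^2.$$
Fix $j\ge j_0$, omit the index, and put $\varphi(x)=|x-D-(1-\alpha)(V-D)|^2$. The Jacobian of $D'$ with respect to $V'$ is $\Sigma'/\tau'$. Gaussian integration by parts therefore gives
$$\mathbb E_j\Psi'=\mathbb E_j\mu'\varphi-\frac{2v\theta}{1-\theta}\,\mathbb E_j\operatorname{tr}\Sigma'+v\theta\tau d .$$
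Here $\mu\varphi=\operatorname{tr}\Sigma+(1-\alpha)^2|V-D|^2$ and $|\varphi-\mu\varphi|\lesssim\tau(\omega+\mu\omega)$.

On $\mathcal G_j$, Lemma 4(a,b) yields
$$\mathbb E_j\Psi'\le(1-1.8\theta)\Psi+C\theta\tau d+C\tau H\theta^2\Xi .$$
On $\mathcal G_j^c$, Lemma 4(c) and $\operatorname{tr}\Sigma\le1$ give the same inequality with the last term replaced by $C\theta(1+L^*)^3$. Its expectation on $\mathcal G_j^c$ is $O(\theta\tau)$.

Thus $\psi_j=\mathbb E\Psi_j/\tau_j$ satisfies
$$\psi_{j+1}\le(1-0.8\theta_j)\psi_j+C\theta_jd+CH_j\theta_j^2\,\mathbb E[\Xi_j;\mathcal G_j].$$
We have $\psi_{j_0}\lesssim k+d$. Summing over blocks with Proposition 6 gives $\psi_K\lesssim d+\delta(kn)^2\lesssim d$.

For general admissible errors, apply (12) to $F=\Psi_K^{1/2}$, comparing with the chain just treated. Here $\mathfrak h\lesssim\min(1,\mathcal E/\sqrt{\tau_K})$. By (9) and (11), $\|F\|_2\lesssim r_K+\sqrt{d\tau_K}$. The result follows from $r_K\le\sqrt{kn\tau_K}$. ∎

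### 4.4 Control of large score errors and conclusion

Now let the errors be arbitrary. Let $\nu$ be the first $j$ with $S_j>r_j^2$, or $\infty$ if there is none. The errors $e_j\mathbb 1_{j<\nu}$ are admissible. Let $\tilde V$ be the corresponding chain, driven by the same noise, and let $\mathcal G_j$ be its events from Proposition 5. The two chains agree up to time $\nu$.

**Lemma 9.** *Let $i\ge j_0$ and $\varsigma^2=r_i^2+\mathbb E_iS$. On $\{\nu=i\}\cap\mathcal G_i$,*
$$\mathbb E_i|V_K-N_K-D_i|\lesssim\sqrt n\,\varsigma,$$
*and the same bound holds for $\tilde V_K$.*

*Proof.* The argument is the same for both chains. All expectations are conditional on $\mathcal F_i$.

Restart the decomposition (7) at time $i$: replace $A_i$ by $D_i$ and add the difference to $U_i$. By (9) and (11), we still have $|U_i|\lesssim r_i$. From $|U_{j+1}|^2\le(1-\alpha_j)|U_j|^2+\alpha_j|e_j|^2$ we get
$$\max_{j\ge i}\mathbb E|U_j|^2+\sum_{j\ge i}\alpha_j\mathbb E|U_j|^2\lesssim\varsigma^2 .$$

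Put $W_j=U_j+N_j$, $z_j=D_j-A_j$ and $q_j^2=\mu_j|x-A_j|^2$. Let $q^2=\max_{j\ge i}\mathbb Eq_j^2$, which is at most $1$. Define the energy
$$P_j=\min_\mu\Big\{\mu\big(|x-A_j|^2-2\langle x-A_j,W_j\rangle\big)+2\tau_j\mathrm{KL}(\mu|\pi)\Big\}.$$
By the Gibbs variational principle, the minimizer is $\mu_j$. Hence $P_i\lesssim r_i^2$ by Proposition 5(d) and (11), and
$$P_j\ge q_j^2/2-2|U_j|^2-2|\langle z_j,N_j\rangle|.\tag{17}$$
Use $\mu_j$ as a competitor in $P_{j+1}$. Since $\tau_{j+1}\le\tau_j$,
$$\begin{aligned}\mathbb E_jP_{j+1}&\le P_j-(2\alpha_j-\alpha_j^2)\big(|z_j|^2-2\langle z_j,W_j\rangle\big)-2\alpha_j(1-\alpha_j)\langle z_j,e_j\rangle\\&\le P_j-\alpha_j|z_j|^2+C\alpha_j\big(|e_j|^2+|U_j|^2+|\langle z_j,N_j\rangle|\big).\end{aligned}\tag{18}$$

It remains to bound $\langle z_j,N_j\rangle$ without a factor of $d$. Define $\bar\mu_i=\mu_i$ and $\bar\mu_{j+1}=(1-\alpha_j)\bar\mu_j+\alpha_j\mu_j$. The measure $\bar\mu_j$ has mean $A_j$. Its total variance $w_j^2$ satisfies $w_i=q_i$ and $w_{j+1}^2\le(1-\alpha_j)w_j^2+\alpha_jq_j^2$, so $\mathbb Ew_j^2\le q^2$. Integrating the definition of $[\cdot]_j$ against $\mu_j\otimes\bar\mu_j$ gives
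$$|\langle z_j,N_j\rangle|\le[N_j]_j(q_j+w_j+r_j).$$

The contribution of $N_i$ to $[N_j]_j$ is at most $(\tau_j/\tau_i)(r_i/r_j)[N_i]_i\lesssim r_j$. The noise added after time $i$ contributes $O(r_j)$ in $L^2$, by Lemma 10 in Appendix C. Therefore $\mathbb E|\langle z_j,N_j\rangle|\lesssim r_j(q+r_j)$.

Sum (18), and use (17) and $\sum_{j\ge i}\theta_jr_j\lesssim r_i$. This gives
$$q^2+\sum_{j\ge i}\alpha_j\mathbb E|z_j|^2\lesssim\varsigma^2+\varsigma q .$$
So the left-hand side is $O(\varsigma^2)$. Finally, $V_K-N_K-D_i=U_K+\sum_{j\ge i}\alpha_jz_j$ and $\sum_{j\ge i}\alpha_j\lesssim n$. Cauchy–Schwarz completes the proof. ∎

On $\{\nu=i\}$ we have $r_i^2\le\mathbb E_iS$. By Lemma 9 and Jensen's inequality, the events $\{\nu=i\}\cap\mathcal G_i$ with $i\ge j_0$ together contribute $O(\sqrt n\,\mathcal E)$ to $\mathbb E|V_K-\tilde V_K|$.

On the rest of $\{\nu<\infty\}$ we use $|V_K-\tilde V_K|\lesssim1+\sqrt S$, which follows from (8). This event has probability $O(\mathcal E)$. Indeed, $\mathbb P(\nu<j_0)\le\mathbb P(S>1)\le\mathcal E$, and for each block $I\subset[j_0,K]$,
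$$\mathbb P(\{\nu\in I\}\cap\mathcal G_I^c)\lesssim\min(\mathcal E^2/\tau_I,\tau_I^{40})\le\mathcal E\tau_I^{19}.$$
Hence $\mathbb E|V_K-\tilde V_K|\lesssim\sqrt n\,\mathcal E$. Propositions 7 and 8, applied to $\tilde V$, now give (6).

To obtain (3), use $Y_K=Rm_\varepsilon V_K$, $Rm_\varepsilon\sqrt{\tau_K}=\sigma_\varepsilon$, $1-m_\varepsilon\le\sigma_\varepsilon$ and $1/\tau_0\lesssim R^2m_T^2$.

Finally, assume A3 with $\mathtt M\le1/32$. By (5) and $e^{h_j}\le(1-\theta_j)^{-1/2}$,
$$|\mathbb E_jY_{j+1}|\le(1-\theta_j/4)|Y_j|+4\theta_jR.$$
The conditional variance of each coordinate is at most $2\theta_j$. By convexity and induction, $\mathbb E|Y_j|^2\lesssim R^2+d$. Since $h_j/\bar\sigma_j^2\lesssim\theta_j$ and $R\bar m_j\le\tau_j^{-1/2}$,
$$\mathsf E^2\lesssim\mathtt M^2(R^2+d)\sum_j\theta_j\min(1,\tau_j^{-1/2})\lesssim\mathtt M^2(R^2+d)\,n .$$
Together with $m_T^2\le e^{-2T/\bar\beta}$ and $\sigma_\varepsilon^2\le2\bar\beta\varepsilon$, this proves (4). ∎

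## 5 Conclusion

We have identified the worst-case $\mathbf W_1$ error of the exponential integrator on compactly supported targets, as a function of the score error, the stepsizes, the horizon and the truncation time. Our lower bounds are one-dimensional, so they do not establish optimality of the prefactors in $k$, $R$ and $d$. It also remains to find the exact rates in $\mathbf W_p$ for $p>1$, and to treat unbounded supports.

## References

- Azangulov, I., Deligiannidis, G., Rousseau, J. (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
- Benton, J., De Bortoli, V., Doucet, A., Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- Beyler, E., Bach, F. (2025). Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.
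- Cai, C., Jiao, Y., Li, G. (2026). Diffusion models adapt to low-dimensional structure under flexible coefficient choices. arXiv:2606.23627.
- Chen, F., Chewi, S., Daskalakis, C., Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., Zhang, A. R. (2023). Sampling is as easy as learning the score. *ICLR*.
- De Bortoli, V. (2022). Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*. arXiv:2208.05314.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- Fu, G., Suzuki, T., Lee, W. S., Nitanda, A. (2026). Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
- Ghosal, S., Ghosh, J. K., van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
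- Hiro, K. (2026). Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. arXiv:2612.08948.
- Ho, J., Jain, A., Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Huang, Z., Wei, Y., Chen, Y. (2024). Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. arXiv:2410.18784.
- Koike, Y. (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lee, H., Lu, J., Tan, Y. (2023). Convergence of score-based generative modeling for general data distributions. *ALT*.
- Li, G., Yan, Y. (2024). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.
- Liang, J., Huang, Z., Chen, Y. (2025). Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982.
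- Oko, K., Akiyama, S., Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Potaptchik, P., Azangulov, I., Deligiannidis, G. (2025). Linear convergence of diffusion models under the manifold hypothesis. *COLT*.
- Talay, D., Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
- Vardanyan, E., Dalalyan, A. (2026). Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447.
- Zhou, Y. (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## A Organization of the appendix

Appendix B proves Lemma 4, Appendix C proves Proposition 5, and Appendix D proves the lower bound in Theorem 3.

## B One step of the posterior

For $y\in\mathbb R^d$, put
$$\bar y=y-D,\qquad g(y)=\frac{\langle\bar y,V-D\rangle}\tau,\qquad\zeta(y)=\frac{\sqrt{v\theta\tau}}{\tau'}\,\bar y,\qquad\varkappa=\frac{\alpha-\theta}{1-\theta}\in[0,2\theta^2].$$
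Expanding the squares in $\ell'$ and $\ell$ gives
$$\ell'(y)-\ell(y)=\langle\zeta(y),Z\rangle-\frac{\theta|\bar y|^2}{2\tau'}-\varkappa g(y)-\log G(Z),\tag{19}$$
where $G$ is the normalizing factor. We can write $G=\mu w$, with
$$w=e^{\langle\zeta,Z\rangle-|\zeta|^2/2+\lambda},\qquad\lambda(y)=\Big(\frac v{1-\theta}-1\Big)\frac{\theta|\bar y|^2}{2\tau'}-\varkappa g(y).$$
Note that $|\lambda|\lesssim\theta^2\omega$ and $\mu\zeta=\mu g=0$. Jensen's inequality gives $G\ge\exp[-\theta\operatorname{tr}\Sigma/2\tau']\ge1/2$.

**A basic estimate.** Let $x_0,x_1,x_2$ be independent with law $\mu$. Set $\omega_*=\max_i\omega(x_i)$, $\lambda_i=\lambda(x_i)$ and $\xi_{il}=\langle\zeta(x_i),\zeta(x_l)\rangle$ for $i<l$. Let $\lambda_+$ be a sum of some of the $\lambda_i$, and $\xi_+$ a sum of some of the $\xi_{il}$. We claim that
$$\mathbb E\big[(1+\omega_*/L)\,e^{|\lambda_0|}\,|e^{\lambda_++\xi_+}-1-\xi_+|\big]\lesssim\theta^2\Xi.\tag{20}$$

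The last factor is at most $(|\lambda_+|+\xi_+^2)e^{C\theta\omega_*}$. On $\{\omega_*\le L\}$, the claim follows from $\mathbb E\xi_{il}^2\lesssim\theta^2\|\Sigma\|_F^2/\tau^2$. On $\{\omega_*>L\}$, the integrand is $\lesssim\theta^2L(1+L)e^{\omega_*/L}$, because $\theta L\le c_0$. By regularity, this part contributes $O(\theta^2L)$.

**Proof of (a).** Let $\bar\varphi=\varphi-\mu\varphi$ and $G_\varphi=\mu(\bar\varphi w)$. Then
$$\mu'\varphi-\mu\varphi=\frac{G_\varphi}G=2G_\varphi-G_\varphi G+\frac{G_\varphi(G-1)^2}G .$$
Gaussian integration and centering give
$$\mathbb EG_\varphi=\mu[\bar\varphi(e^\lambda-1)],\qquad\mathbb E[G_\varphi G]=\mathbb E\big[\bar\varphi(x_0)(e^{\lambda_0+\lambda_1+\xi_{01}}-1-\xi_{01})\big].$$
For the third term, use $G\ge1/2$ and $|G_\varphi|\le\mu(|\bar\varphi|w)$. Its expected norm is at most
$$2\,\mathbb E\Big[|\bar\varphi(x_0)|e^{\lambda_0}\big(e^{\lambda_1+\lambda_2+\xi_{01}+\xi_{02}+\xi_{12}}-2e^{\lambda_1+\xi_{01}}+1\big)\Big].$$
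Each $\xi_{il}$ has mean zero given $x_0$, so the linear terms may be subtracted. By (20), all three terms are $O(a\theta^2\Xi)$.

For $1$-Lipschitz $\varphi$, use $|\bar\varphi(x)|\le\min(1,|\bar x|+\mu|\bar x|)$.

The same computation gives $|\mathbb EG-1|+\mathbb E(G-1)^2\lesssim\theta^2\Xi$. Since $1/G=2-G+(G-1)^2/G$ and $\Xi\lesssim L+L^2$, we also obtain
$$\mathbb EG^{-1}\le1+C\theta^2(L+L^2).\tag{21}$$

**Proof of (b).** We have
$$\Sigma'=\tfrac12\iint(x-x')^{\otimes2}\,w(x)w(x')G^{-2}\,\mathrm d\mu(x)\,\mathrm d\mu(x').$$
If $\omega(x),\omega(x')\le L$, Jensen's inequality gives
$$\mathbb E[w(x)w(x')G^{-2}]\ge\exp[-C\theta L-2\log\mathbb EG]\ge0.9 .$$
Hence $\mathbb E\Sigma'\succeq0.9\,\Sigma^\circ$, where $\Sigma^\circ$ is the integral $\frac12\iint(x-x')^{\otimes2}\mathrm d\mu\,\mathrm d\mu$ restricted to such pairs. Regularity gives $\operatorname{tr}(\Sigma-\Sigma^\circ)\lesssim\tau\min(1,L)$. This proves the trace bound, and also
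$$\|\Sigma\|_F^2\lesssim\|\mathbb E\Sigma'\|_F^2+\tau^2L.$$
By Bessel's inequality and Gaussian integration by parts,
$$\mathbb E|D'-D|^2\ge\|\mathbb E[(D'-D)Z^\top]\|_F^2=\frac{v\theta\tau}{\tau'^2}\|\mathbb E\Sigma'\|_F^2\ge\frac\theta\tau\|\mathbb E\Sigma'\|_F^2 .$$
The last two displays give the bound on $\theta^2\Xi$.

**Proof of (c).** The case $L^*=0$ is trivial. Otherwise the state is $L^*$-regular. If $\theta(1+L^*)\le c_0$, apply (a). If not, then $\theta L^*\gtrsim1$ and the trivial bound $a$ suffices. ∎

## C Localization of the posterior

### C.1 Gaussian estimates

**Lemma 10.** *For a standard Gaussian vector $Z$, we have $\mathbb E[Z]_j^2\lesssim k\vee H_j$. For every block $I$ and $t\ge0$,*
$$\mathbb P\Big(\max_{j\in I}[N_j]_j>C\sqrt{\tau_I}\big(\sqrt{k\vee H_I}+t\big)\Big)\le2e^{-t^2}.$$

*Proof.* The vectors $(x-x')/(|x-x'|+r_j)$ lie in the unit ball. For $\eta\le1$ they have an $\eta$-net of size at most $(6/(\eta r_j))^{2k}$. Dudley's entropy bound shows that the mean of $[Z]_j$ is
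$$\lesssim\sqrt{k(1+\log(1/r_j))}\le\sqrt{k\vee H_j}.$$
The seminorm is $1$-Lipschitz, so Gaussian concentration gives the second moment and the tail at a fixed index.

On $I=[i,i']$, the seminorms are equivalent up to numerical constants. The products $\prod_{i\le l<j}(1-\alpha_l)$ are bounded below, and $N_j$ divided by this product is a partial sum of independent symmetric vectors. Lévy's maximal inequality gives the result. See Ledoux and Talagrand (1991) for these three inequalities. ∎

From $V_j=A_j+U_j+N_j$ we have, surely,
$$L_j^*\lesssim(1+|U_j|+[N_j]_j)/\tau_j.\tag{22}$$

For $j<j_0$, take $\mathcal G_j=\{[N_j]_j\le C\sqrt{k\tau_j}\}$, whose complement has probability $O(e^{-40k})$. By (8) and (22),
$$L_j^*\lesssim H_j\big(1+[N_j]_j/\sqrt{k\tau_j}\big).$$
This gives Proposition 5(a) for these indices. Part (b) follows from Cauchy–Schwarz, since $H_j\le k$ implies $(H_j+H_j^2)e^{-20k}\lesssim H_j$.

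### C.2 Likelihood at midpoints

Let $\mathcal M'=\{(x+x')/2:x,x'\in\mathcal M\}$, which contains $\mathcal M$.

**Lemma 11.** *If $\ell\le\Lambda$ on $\mathcal M'$ and $\Lambda\ge1$, then $0\le\ell(D)\le5\Lambda$ and the state is $100\Lambda$-regular.*

*Proof.* We have $\ell(x)+\ell(x')=2\ell(\frac{x+x'}2)-|x-x'|^2/4\tau$. Integrating against $\pi\otimes\pi$ gives
$$\iint e^{|x-x'|^2/4\tau}\,\mathrm d\mu\,\mathrm d\mu\le e^{2\Lambda}.$$
By Jensen's inequality, $\mu e^{|\bar x|^2/4\tau}\le e^{2\Lambda}$ and $\operatorname{tr}\Sigma\le8\tau\Lambda$.

Next, $g(x)=\ell(x)-\ell(D)+|\bar x|^2/2\tau$. Since $\mu g=0$ and $\mu\ell=\mathrm{KL}(\mu|\pi)\in[0,\Lambda]$, we get $\ell(D)\in[0,5\Lambda]$. It follows that $\omega\le7\Lambda-\ell+3|\bar x|^2/2\tau$ on $\mathcal M$.

Cauchy–Schwarz and $\mu e^{-\ell}=1$ now give $\mu e^{\omega/12}\le e^{2\Lambda}$. For $L=100\Lambda$,
$$\int_{\{\omega>L\}}e^{\omega/L}\,\mathrm d\mu\le e^{1+2\Lambda-L/12}\le\frac1{1+L}.\qquad∎$$

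For $j\ge j_0$, define $\Lambda_j=\sup_{\mathcal M'}(\ell_j+Q_j/8)$.

**Lemma 12.** *There is a numerical constant $C_1$ such that, for admissible errors and $J\ge j_0$,*
$$\mathbb P\Big(\max_{j_0\le j\le J}\Lambda_j>C_1H_J\Big)\lesssim e^{-40H_J}\le\tau_J^{40}.$$

*Proof.* Write $H=H_J$.

*Removing the errors.* Let $\mathbb P^0$ be the law of $(V_0,\dots,V_J)$ when the errors are switched off from $j_0$ on. The two chains differ by shifts of the $Z_j$. By (9), the squared norms of these shifts sum to at most $C_2H$ along every path. Hence $\mathbb E^0(\mathrm d\mathbb P/\mathrm d\mathbb P^0)^2\le e^{C_2H}$. By Cauchy–Schwarz, it suffices to prove a bound $O(e^{-\mathsf aH})$ under $\mathbb P^0$, with $\mathsf a=C_2+80$.

*A supermartingale.* Let $\Lambda=C_1H$, and let $\vartheta$ be the first $j\ge j_0$ with $\Lambda_j>\Lambda$. For $j<\vartheta$, substitute $g(y)=\ell(y)-\ell(D)+|\bar y|^2/2\tau$ in (19) and use Lemma 11. This gives
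$$\ell_{j+1}(y)\le(1-\varkappa_j)\ell_j(y)+\langle\zeta_j(y),Z_j\rangle-\frac{\theta_j|y-D_j|^2}{2\tau_j}+5\varkappa_j\Lambda-\log G_j .$$

Let $a_j=\prod_{j_0\le i<j}(1-\varkappa_i)^{-1}$. This lies in $[1,1.01]$, because $\sum\varkappa_i\lesssim\delta n$. Then $\Gamma_j=a_j\ell_j(y)+Q_j(y)/4$ satisfies
$$\Gamma_{j+1}-\Gamma_j\le a_{j+1}\langle\zeta_j(y),Z_j\rangle-\frac{\theta_j|y-D_j|^2}{4\tau_j}+6\varkappa_j\Lambda-a_{j+1}\log G_j .$$
We have $a_{j+1}^2|\zeta_j(y)|^2\le2\theta_j|y-D_j|^2/\tau_j$. Cauchy–Schwarz and (21) therefore give
$$\mathbb E_je^{(\Gamma_{j+1}-\Gamma_j)/8}\le e^{C\theta_j^2\Lambda^2}.$$
The exponents sum to at most $CC_1^2\,\delta kn^2H$. This is at most $H$ once $c$ is small in terms of $C_1$. The maximal inequality for nonnegative supermartingales yields
$$\mathbb P^0\Big(\max_{j_0\le j\le\vartheta\wedge J}(\Gamma_j-\Gamma_{j_0})>8(\mathsf a+4)H\Big)\le e^{-(\mathsf a+3)H}.\tag{23}$$

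*A net.* Let $\varrho=k\tau_J$. The midpoints of a $\varrho$-net of $\mathcal M$ form a $\varrho$-net of $\mathcal M'$ with at most $(3/\varrho)^{2k}\le e^{3H}$ points. Apply (23) at each of them. Also apply Lemma 10 to the $O(H)$ blocks covering $[j_0,J]$. Outside an event of probability $O(e^{-\mathsf aH})$, none of the events in (23) occurs, and $[N_j]_j\lesssim\sqrt{\tau_jH}$ throughout $[j_0,J]$.

Take $y\in\mathcal M'$, and let $y_0$ be the net point obtained by approximating its two endpoints. Since $\varrho\le k\tau_j\le r_j$,
$$|\ell_j(y)-\ell_j(y_0)|\le\frac{\varrho(1+|U_j|)+[N_j]_j(\varrho+r_j)}{\tau_j}\lesssim H,\qquad|Q_j(y)-Q_j(y_0)|\lesssim\frac\varrho{\tau_j}\le k .$$
Since $\min_{\mathcal M}\ell_{j_0}\le0$, we also have
$$\ell_{j_0}(y_0)\lesssim(1+|U_{j_0}|+[N_{j_0}]_{j_0})/\tau_{j_0}\lesssim H.$$

These bounds give $\Lambda_j\le C_3H$ for all $j_0\le j\le\vartheta\wedge J$, where $C_3\ge1$ does not depend on $C_1$. Taking $C_1=C_3$ forces $\vartheta>J$. ∎

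For $j\ge j_0$, set $\mathcal G_j=\{\Lambda_j\le CH_j,\ [N_j]_j\le Cr_j\}$ with $C$ large. Part (a) of Proposition 5 follows from Lemma 11. Part (c) follows from Lemmas 10 and 12, together with (22) and Cauchy–Schwarz. For part (d), integrate $\ell_j+Q_j/8\le\Lambda_j$ against $\mu_j$. This proves Proposition 5. ∎

## D Lower bounds

We use (5) without dividing by $R$, so that $V=Y/m$ and $\tau=e^{2t}-1$. The means of $V_K$ and $Y_K$ differ by $O(\varepsilon)$. It suffices to prove the following four inequalities:
$$\mathcal W\gtrsim\sqrt\varepsilon,\qquad\mathcal W\ge ce^{-2T}-C\varepsilon,$$
$$\mathcal W\ge c\delta-C(e^{-2T}+\varepsilon),\qquad\mathcal W\ge c\,\mathtt M\log(1/\varepsilon)-C\sqrt\varepsilon .$$

The first three use the exact score. Assumption A4 allows the mesh to tend to zero on any time interval. The coefficients are Lipschitz in space on $[\varepsilon,T]$, so the scheme then converges in $L^2$ to the exact backward diffusion on that interval.

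Along this diffusion, from any starting point, $D$ is a martingale and $\mathbb E[V-D]/\tau$ is constant. In the second and third examples we therefore have $\mathbb EY_K=\mathbb ED_K+O(\varepsilon)$ in the limit.

**Truncation.** Let $\pi$ be the point mass at $0$. Then $V_K=N_K$ is Gaussian. The steps with $\tau_j\le3\tau_K$ alone give it variance $\gtrsim\tau_K\asymp\varepsilon$.

**Horizon.** Let $\pi$ be uniform on $\{0,1\}$, and let the whole mesh vanish. Then
$$\mathbb ED_K-\tfrac12=\mathbb ED_0-\tfrac12=\tfrac12\,\mathbb E\tanh\frac{V_0-1/2}{2\tau_0},\qquad V_0\sim\mathrm N(0,1+\tau_0).$$
The function $a\mapsto\mathbb E\tanh((V_0-a)/2\tau_0)$ vanishes at $0$ and has derivative at most $-c/\tau_0$ on $[0,1/2]$. The bias is thus $\gtrsim1/\tau_0\asymp e^{-2T}$.

**Stepsizes.** Let $\pi$ give mass $p$ to $1$ and mass $1-p$ to $0$. Use steps $\theta_j\asymp\delta$ for $\tau\in[1,2]$, and let the mesh vanish elsewhere. As a function of the position $y$, the posterior mean is logistic, with
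$$\Sigma=D(1-D),\qquad\tau^2\partial_y^2D=D(1-D)(1-2D).$$

An exact backward step from $y$ has the law of $y+\theta(x-y)+\sqrt{\theta(1-\theta)\tau}\,Z$, where $x\sim\mu$. It preserves the mean of $D$. Relative to it, step (5) shifts the mean by $(\alpha-\theta)(D-y)$ and the variance by $\theta^2(\tau-\Sigma)$. The third and fourth central moments agree up to $O(\theta^3)$. Also $\alpha-\theta=\theta^2\sigma^2/4+O(\theta^3)$. Taylor's formula gives
$$\mathbb E[D_{j+1}\mid V_j=y]-D=\theta^2\Phi_\tau(y)+O\big(\theta^{5/2}(1+|y|^5)\big),$$
where
$$\Phi_\tau=\frac{\sigma^2}4(D-y)\,\partial_yD+\frac{\tau-\Sigma}2\,\partial_y^2D .$$

Under $\pi*\mathrm N(0,\tau)$, integration by parts gives $\mathbb E[(D-y)\partial_yD]=-\tau\mathbb E\partial_y^2D$. Under the same law, $\mathbb ED=p$ and $\mathbb ED^2=O(p^2)$, uniformly in $\tau\in[1,2]$. Hence, for a small fixed $p$,
$$\mathbb E\Phi_\tau=\Big(\frac12-\frac{\sigma^2}4\Big)\frac p\tau+O(p^2)\ge\frac p{10}.$$

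The functions $\Phi_\tau$ are uniformly bounded and Lipschitz, and the iterates in this window have bounded fifth moments. As $T\to\infty$, the initialization error vanishes in total variation. As $\delta\to0$, the scheme converges uniformly on the window. So $\mathbb E\Phi_{\tau_j}(V_j)\ge p/20$ once $\delta$ and $1/T$ are small.

Summing over the window gives $\mathbb ED_K-\mathbb ED_0\gtrsim\delta$. The initialization estimate of Section 4.2 gives $|\mathbb ED_0-p|\lesssim e^{-2T}$. The third inequality follows.

**Score error.** Let $\pi$ be uniform on $[-1,1]$, and take a fine grid. Let $i$ be the first index with $\tau_i\le\sqrt\varepsilon$. Run two chains with the same noise. The chain $V$ has no error. The chain $V^+$ has $e_j=\mathtt M\mathbb 1_{j\ge i}$, which is realized by an estimator satisfying A3 through a continuous cutoff in time.

The posterior mean is non-decreasing in the position, so $V_K^+\ge V_K$ surely.

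For large $T$ and small $\varepsilon$, the following event has probability at least $1/10$: $|V_i|\le1/4$, and all partial sums of the noise added after time $i$ have modulus at most $1/8$.

The posterior is a truncated Gaussian, so $|D_j-V_j|\le C\tau_j$ whenever $|V_j|\le3/4$. Moreover,
$$\sum_{j\ge i}\alpha_j\tau_j\lesssim\sqrt\varepsilon,\qquad\sum_{j\ge i}\alpha_j\asymp\log(1/\varepsilon).$$
Since $\mathtt M\log(1/\varepsilon)$ is small, induction shows that both chains stay in $[-3/4,3/4]$ on this event. On it,
$$V_K^+-V_K\ge c\,\mathtt M\log(1/\varepsilon)-C\sqrt\varepsilon .$$
The means of the two chains therefore differ by at least a tenth of this amount. One of them is at least half that distance from the mean of $\pi$. This proves the fourth inequality, and Theorem 3. ∎
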